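# On second-order expansions of a tail-risk measure for non-integrable random variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gardes has defined a risk measure that stays finite for non-integrable losses by taking an infimum of distortion risk (DR) measures. He obtained its first-order behaviour at high levels for heavy tails and left the rate of convergence open. For a reference measure with infinite support, we extend his limit theorem to every max-domain of attraction. Under the usual second-order condition, we compute the next term of the expansion, whose coefficient is a minimum over at most three explicit measures. For second-order regularly varying tails, this gives the exact rate of convergence and, for independent data under the usual bias condition, the limit law of the Hill-based estimator. At intermediate levels this law is Gaussian except at one value of the tail index. For tail indices up to that value, we also find the exact range of the tuning parameter in which the equivalence with the reference DR measure always becomes an identity at high levels.

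**Keywords:** Risk measure; max-domain of attraction; second-order condition; moment problem.

## 1 Introduction

Losses met in insurance and operational risk can be so heavy-tailed that their mean is infinite. Coherent risk measures such as the Tail-Value-at-Risk then cease to be informative, see Delbaen [4]. Gardes [6] proposed a measure that is always finite and behaves like a coherent one when the tail is not too heavy. Inference on this measure requires knowing how fast it approaches its tail equivalent, and that is the subject of this paper.

**Background on the risk measure** Let $Q=Q_X$ be the quantile function of a random variable $X$, and put $U(t)=Q(1-1/t)$. We call $X$ heavy-tailed with tail index $\gamma>0$ if $U$ is regularly varying with index $\gamma$. For a probability measure $\nu$ on $[0,1]$ and $\beta\in(0,1)$, let $\nu_\beta$ be the image of $\nu$ under $u\mapsto\beta+(1-\beta)u$, and put $M_\nu(s)=\int(1-u)^{-s}d\nu(u)$.

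Fix a reference probability measure $\mu$, write $M=M_\mu$, and suppose that $\gamma_\mu^*=\sup\{s: M(s)<\infty\}>0$. The associated DR measure (Wang [15]) is $\varrho_\beta(Q)=\int Q\,d\mu_\beta$. For uniform $\mu$ it is the Tail-Value-at-Risk. Given $\gamma_0\in(0,\gamma_\mu^*)$ and $\kappa\in[1,\infty)$, the measure of [6] is

$$\overline\varrho_\beta(Q)=\inf_{\nu\in\mathcal P}\int Q\,d\nu_\beta, \tag{1}$$

where $\mathcal P$ consists of $\mu$ and of all probability measures $\nu$ such that

$$M_\nu(s)\ge M(s)\ \text{ for } s\in(0,\gamma_0],\qquad M_\nu(s)^{\gamma_0/s}\le\kappa M(\gamma_0)\ \text{ for } s>0. \tag{2}$$

The main result of [6], its Proposition 2, assumes that $\mu$ is convex and that $Q$ is heavy-tailed, continuous, strictly increasing and bounded below. It states that

$$\lim_{\beta\to1}\frac{\overline\varrho_\beta(Q)}{Q(\beta)}=\Psi(\gamma):=M(\gamma\wedge\gamma_0)^{(\gamma\vee\gamma_0)/\gamma_0}, \tag{3}$$

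so that $\overline\varrho_\beta(Q)\sim\varrho_\beta(Q)$ when $\gamma\le\gamma_0$.

**Motivation and contribution** The rate of convergence in (3) is left open in [6, Section 4], and the estimators proposed there are only shown to be consistent. We know of no later work on this question.

For a single distortion, much more is available. Zhu and Li [18] give first-order asymptotics, and Yang [17] gives second-order asymptotics in the three max-domains of attraction. Limit laws of estimators are obtained by El Methni and Stupfler [5], Gardes *et al.* [7] and Daouia *et al.* [3]. These results do not cover (1). The infimum involves a continuum of constraints, and for $\gamma\le\gamma_0$ the limiting problem can have infinitely many solutions, which differ at second order.

We assume throughout that **$\mu$ has infinite support**. This includes every convex $\mu$ allowed in [6] except the trivial one, $\delta_0$. We improve (3) in three ways.

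- The limit theorem is extended to every extreme value index $\gamma\in\mathbb R$, with no continuity assumption on $Q$ (Proposition 2).
- Under a second-order condition, the next term is computed for all $\gamma$ and $\kappa$. This is our main result (Proposition 3). For second-order regularly varying tails it gives the exact rate in (3) (Proposition 4).
- For $0<\gamma\le\gamma_0$, the identity $\overline\varrho_\beta(Q)=\varrho_\beta(Q)$ holds at high levels for all $Q$ with tail index $\gamma$ if and only if $\kappa$ is below an explicit threshold (Proposition 5).

The tools are classical. The perturbation of a minimum follows Danskin [2]. Finding extremal measures by counting sign changes is the Markov–Krein method, see Karlin and Studden [10], Krein and Nudel'man [11] and the survey of Pinelis [12]. What is new is the solution of the particular moment problem (2) and its consequences for (1).

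Section 2 treats this moment problem, Section 3 gives the expansions, and Section 4 applies them to estimation. An example is worked out in Section 5, and Section 6 contains the proofs.

## 2 A moment problem for the risk measure

From now on, measures are transferred to $[1,\infty)$ by $y=1/(1-u)$ and keep their names. Put

$$h_s(y)=\int_1^y v^{s-1}dv,\qquad H_\nu(s)=\int h_s\,d\nu,\qquad H=H_\mu,$$

so that $M_\nu(s)=\int y^sd\nu=1+sH_\nu(s)$. Let $y_0=M(\gamma_0)^{1/\gamma_0}>1$ and $L=\kappa^{1/\gamma_0}y_0$.

As $s\to\infty$, $M_\nu(s)^{1/s}$ increases to the right endpoint of $\nu$. The second condition in (2) therefore says exactly that $\nu$ is carried by $[1,L]$. Hence $\mathcal P=\mathcal K\cup\{\mu\}$, where $\mathcal K$ is the weakly compact set of probability measures on $[1,L]$ with $H_\nu\ge H$ on $[0,\gamma_0]$. With $t=1/(1-\beta)$, a notation kept throughout,

$$\overline\varrho_\beta(Q)=\inf_{\nu\in\mathcal K\cup\{\mu\}}\int U(ty)\,d\nu(y). \tag{4}$$

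Fix $\gamma\in[0,\gamma_0]$. The measures that tie with $\mu$ at first order form the set

$$\mathcal K_\gamma=\{\nu\in\mathcal K: H_\nu(\gamma)=H(\gamma)\}.$$

Call a probability measure $\nu$ *matching* if $H_\nu(\gamma)=H(\gamma)$ and, when $0<\gamma<\gamma_0$, also $H_\nu'(\gamma)=H'(\gamma)$. For such a measure define, by continuity at $s=\gamma$,

$$E_\nu(s)=\frac{H_\nu(s)-H(s)}{w(s)},\qquad w(s)=\begin{cases}s&\text{if }\gamma=0,\\ (s-\gamma)^2&\text{if }0<\gamma<\gamma_0,\\ \gamma_0-s&\text{if }\gamma=\gamma_0.\end{cases}$$

**The threshold** Put $\kappa^*(\gamma)=(\ell(\gamma)/y_0)^{\gamma_0}$, where:

- $\ell(0)$ is the solution $b>1$ of $h_{\gamma_0}(b)/\log b=H(\gamma_0)/H(0)$;
- for $0<\gamma<\gamma_0$, $\ell(\gamma)$ is the larger atom of the unique matching two-point measure $\nu$ with $H_\nu(\gamma_0)=H(\gamma_0)$;
- $\ell(\gamma_0)=y_0$, so that $\kappa^*(\gamma_0)=1$.

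**Two extremal measures** Suppose that $\kappa\ge\kappa^*(\gamma)$. For $x\in[x_0,x_1]$, let $\pi_x$ be the matching measure carried by the set $S_x$ below.

| | $S_x$ | $x_0$ | $x_1$ |
|---|---|---|---|
| $\gamma=0$ | $\{x,L\}$ | $1$ | $e^{H(0)}$ |
| $0<\gamma<\gamma_0$ | $\{1,x,L\}$ | $z_L$ | $b_1$ |
| $\gamma=\gamma_0$ | $\{1,x\}$ | $y_0$ | $L$ |

In the middle row, $z_L$ and $b_1$ are the points for which $\{z_L,L\}$ and $\{1,b_1\}$ carry matching measures. Let $x^*$ be the largest $x\in[x_0,x_1]$ with $E_{\pi_x}(0)\ge0$ and $E_{\pi_x}(\gamma_0)\ge0$. We set

$$\nu^+=\pi_{x_0},\qquad\nu^-=\pi_{x^*}.$$

**Proposition 1** *Let $\gamma\in[0,\gamma_0]$. The objects above are well defined, and $\kappa^*(\gamma)>1$ if $\gamma<\gamma_0$. The set $\mathcal K_\gamma$ is non-empty if and only if $\kappa\ge\kappa^*(\gamma)$. In that case $\nu^\pm\in\mathcal K_\gamma$, $E_{\nu^+}(s)>0$ for $s\le\gamma$, and every $\nu\in\mathcal K_\gamma$ satisfies*

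$$E_\nu(s)\le E_{\nu^+}(s)\ \text{ for } s\le\gamma,\qquad E_\nu(s)\ge E_{\nu^-}(s)\ \text{ for } s<0. \tag{5}$$

**Comments on the moment problem**

1) For $0<\gamma<\gamma_0$, $\ell(\gamma)$ is the larger node of the two-point Gauss quadrature of $\mu$ for the functions $1$, $y^\gamma$, $y^\gamma\log y$ and $y^{\gamma_0}$.

2) The same measures $\nu^\pm$ are extremal for all the exponents $s$ in (5). Their DR measures are mixtures of at most three Values-at-Risk.

## 3 Asymptotic properties of the risk measure

We start from the max-domain of attraction condition, see de Haan and Ferreira [8, Theorem 1.1.6].

**(H.1)** There are $\gamma\in\mathbb R$ and a positive function $a$ such that, for all $y\ge1$,
$$f_t(y):=\frac{U(ty)-U(t)}{a(t)}\to h_\gamma(y)\quad\text{as }t\to\infty.$$

Put $p=\max\{H(0)/\log L,\ H(\gamma_0)/h_{\gamma_0}(L)\}$ and $\nu^\circ=(1-p)\delta_1+p\delta_L$.

**Proposition 2** *Under (H.1),*

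$$\lim_{\beta\to1}\frac{\overline\varrho_\beta(Q)-Q(\beta)}{a(t)}=\Lambda(\gamma):=\begin{cases}\min\{H(\gamma),\,p\,h_\gamma(L)\}&\text{if }\gamma<0,\\ H(\gamma)&\text{if }0\le\gamma\le\gamma_0,\\ h_\gamma(y_0)&\text{if }\gamma>\gamma_0.\end{cases} \tag{6}$$

For $\gamma>0$, the choice $a=\gamma U$ gives (3). For $\gamma<0$, the limit depends on $\kappa$ and tends to $0$ as $\kappa\to\infty$.

The next condition quantifies (H.1).

**(H.2)** There are $\rho\le0$, $c\in\mathbb R$ and a positive function $A\to0$, regularly varying with index $\rho$, such that, uniformly on compact subsets of $[1,\infty)$,
$$R_t:=\frac{f_t-h_\gamma}{A(t)}\to c\,\psi,\qquad \psi=\frac{h_{\gamma+\rho}-h_\gamma}{\rho}.$$

For $\rho=0$, read $\psi=\partial_\gamma h_\gamma$. With $c=\pm1$ this is the usual second-order condition, in which regular variation and local uniformity are automatic [8, Theorems 2.3.3 and 2.3.6].

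Define a set of at most three measures, which does not depend on $\rho$, $c$ or $A$:

$$\mathcal E_\gamma=\begin{cases}\{\nu\in\{\mu,\nu^\circ\}:H_\nu(\gamma)=\Lambda(\gamma)\}&\text{if }\gamma<0,\\ \{\mu\}&\text{if }0\le\gamma\le\gamma_0,\ \kappa<\kappa^*(\gamma),\\ \{\mu,\nu^+,\nu^-\}&\text{if }0\le\gamma\le\gamma_0,\ \kappa\ge\kappa^*(\gamma),\\ \{\delta_{y_0}\}&\text{if }\gamma>\gamma_0.\end{cases}$$

**Proposition 3** *Under (H.1) and (H.2), as $\beta\to1$,*

$$\frac{\overline\varrho_\beta(Q)-Q(\beta)}{a(t)}=\Lambda(\gamma)+A(t)\min_{\nu\in\mathcal E_\gamma}\Big(c\int\psi\,d\nu\Big)+o(A(t)). \tag{7}$$

The minimizer can be identified further. For $\gamma\in[0,\gamma_0]$ and $\nu\in\mathcal K_\gamma$, the definitions give

$$\int\psi\,d\nu-\int\psi\,d\mu=\omega\,E_\nu(\gamma+\rho), \tag{8}$$

where $\omega=1$, $\rho$ or $-1$ according as $\gamma=0$, $0<\gamma<\gamma_0$ or $\gamma=\gamma_0$. Suppose that $\kappa\ge\kappa^*(\gamma)$. If $c\omega<0$, the minimum is attained at $\nu^+$ and is strictly smaller than the value at $\mu$. The second-order terms of $\overline\varrho_\beta$ and $\varrho_\beta$ then differ. If $c\omega>0$, it is attained at $\mu$ when $\gamma+\rho\ge0$, and at $\mu$ or $\nu^-$ otherwise.

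To obtain the rate in (3), we use second-order regular variation.

**(H.3)** There are $\gamma>0$, $\rho\le0$ and a function $\Delta\to0$ of ultimately constant sign such that $U$ is ultimately positive and, for all $y>0$,
$$\frac{U(ty)/U(t)-y^\gamma}{\Delta(t)}\to y^\gamma h_\rho(y).$$

The convergence is then locally uniform, and $|\Delta|$ is regularly varying with index $\rho$ [8, Theorems 2.3.3 and 2.3.9].

**Proposition 4** *Under (H.3), as $\beta\to1$,*

$$\frac{\overline\varrho_\beta(Q)}{Q(\beta)}=\Psi(\gamma)+B\,\Delta(t)+o(\Delta(t)). \tag{9}$$

*Here $B$ is the minimum (if $\Delta>0$) or the maximum (if $\Delta<0$) of $\int y^\gamma h_\rho(y)\,d\nu(y)$ over $\nu\in\mathcal E_\gamma$. It lies between two positive constants that do not depend on $\kappa$.*

On the basis of an upper bound, it is suggested in [6] that convergence slows down as $\kappa$ grows. By (9), the error has exact order $|\Delta(t)|$ for every fixed $\kappa$. The parameter $\kappa$ does have another effect, which requires no second-order condition.

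**Proposition 5** *Let $\gamma,\gamma_1,\gamma_2\in(0,\gamma_0]$.*

*i) If $\kappa<\kappa^*(\gamma)$, then for every heavy-tailed $Q$ with tail index $\gamma$, one has $\overline\varrho_\beta(Q)=\varrho_\beta(Q)$ for all $\beta$ close enough to $1$.*

*ii) If $\kappa\ge\kappa^*(\gamma)$, there are $X_1,X_2$ with tail index $\gamma$ such that, for every $\beta\in(0,1)$,*
$$\overline\varrho_\beta(Q_{X_1})<\varrho_\beta(Q_{X_1})\quad\text{and}\quad\overline\varrho_\beta(Q_{X_1+X_2})>\overline\varrho_\beta(Q_{X_1})+\overline\varrho_\beta(Q_{X_2}).$$

*iii) Suppose that $\mu$, as a measure on $[0,1]$, has a non-decreasing density. If $X_1,X_2$ have tail indices $\gamma_1,\gamma_2$, then, whatever their dependence,*
$$\overline\varrho_\beta(Q_{X_1+X_2})\le(1+o(1))\big[\overline\varrho_\beta(Q_{X_1})+\overline\varrho_\beta(Q_{X_2})\big].$$
*If $\kappa<\kappa^*(\gamma_1)\wedge\kappa^*(\gamma_2)$, the $o(1)$ can be dropped for $\beta$ close enough to $1$.*

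Part iii) removes the dependence assumption of [6, Proposition 3]. For such $\mu$, the choice $\kappa=1$ gives exact sub-additivity at high levels for any two tail indices below $\gamma_0$.

## 4 Estimation

Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of $n$ independent copies of $X$. Let $k=k_n$ be integers with $k\to\infty$ and $k/n\to0$, and put $\alpha_n=1-k/n$. The Hill estimator [9] is $\widehat\gamma_n=k^{-1}\sum_{i=1}^k\log(X_{n-i+1:n}/X_{n-k:n})$.

**Estimation in the intermediate case** At level $\alpha_n$, the estimator of [6] is $\widehat\varrho_n=X_{n-k:n}\Psi(\widehat\gamma_n)$. Let $d_-$ and $d_+$ be the left and right derivatives of $\log\Psi$ at $\gamma$. Both equal $M'(\gamma)/M(\gamma)$ if $\gamma<\gamma_0$, and both equal $\log y_0$ if $\gamma>\gamma_0$. At $\gamma=\gamma_0$, one has $d_-=M'(\gamma_0)/M(\gamma_0)$ and $d_+=\log y_0$.

**Proposition 6** *Assume (H.3) and $\sqrt k\,\Delta(n/k)\to\lambda\in\mathbb R$. Let $W\sim\mathcal N(\lambda/(1-\rho),\gamma^2)$ and $Z\sim\mathcal N(0,1)$ be independent. Then*

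$$\sqrt k\left(\frac{\widehat\varrho_n}{\overline\varrho_{\alpha_n}(Q)}-1\right)\xrightarrow{d}\gamma Z+\min(d_-W,d_+W)-\frac{\lambda B}{\Psi(\gamma)}. \tag{10}$$

*The limit is Gaussian if and only if $\gamma\ne\gamma_0$.*

**Estimation in the extreme case** For a higher level $\beta_n$, put $D_n=(1-\alpha_n)/(1-\beta_n)$. The estimator of [6] is then the Weissman-type [16] extrapolation $\widehat\varrho_n^{\,(\mathrm W)}=\widehat\varrho_nD_n^{\widehat\gamma_n}$.

**Proposition 7** *Under the assumptions of Proposition 6, if $\rho<0$, $D_n\to\infty$ and $\log D_n=o(\sqrt k)$, then*
$$\frac{\sqrt k}{\log D_n}\left(\frac{\widehat\varrho_n^{\,(\mathrm W)}}{\overline\varrho_{\beta_n}(Q)}-1\right)\xrightarrow{d}\mathcal N\Big(\frac{\lambda}{1-\rho},\gamma^2\Big).$$

Neither result puts an upper bound on $\gamma$.

## 5 A worked example

As in the data study of [6], take $\mu$ uniform on $[0,1]$ and $\gamma_0=1/2$. Then $M(s)=H(s)=1/(1-s)$, $y_0=4$ and $L=4\kappa^2$.

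Let $X$ have the Student distribution with two degrees of freedom. Since $U(t)=\sqrt{t/2}\,(1-3/(2t)+O(t^{-2}))$, (H.3) holds with $\gamma=\gamma_0$, $\rho=-1$ and $\Delta(t)=3/(2t)$.

For $v\in[2,2\kappa]$, the measure $\pi_{v^2}$ puts mass $1/(v-1)$ at $v^2$. The two inequalities defining $x^*$ read $2\log v\ge v-1$ and $v\log v\le2(v-1)$. The first holds up to the root $v_0\approx3.51$ of $2\log v=v-1$, and the second holds on $[2,v_0]$. So $\nu^-=\pi_{v^2}$ with $v=\min(2\kappa,v_0)$.

The integrals of $y^{1/2}-y^{-1/2}$ under $\mu$, $\nu^+$ and $\nu^-$ are $4/3$, $3/2$ and $1+1/v$. Therefore

$$\frac{\overline\varrho_\beta(Q)}{Q(\beta)}=2+\min\Big\{2,\ \frac32\Big(1+\frac1v\Big)\Big\}(1-\beta)+o(1-\beta).$$

For $\kappa\le3/2$ the coefficient is $2$, as for the Tail-Value-at-Risk. It then decreases to about $1.93$, reached at $\kappa=v_0/2$. In (10), $d_-=2$ and $d_+=2\log2$. Even when $\lambda=0$, the limit has the non-zero mean $-(1-\log2)/\sqrt{2\pi}$.

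## Conclusion

Under a second-order condition, the infimum (1) reduces, up to second order, to a minimum over at most three explicit measures. This answers the question of [6] on the rate of convergence and gives the limit laws of the Hill-based estimators for independent heavy-tailed data. All statements concern a fixed distribution and fixed $\kappa$ and $\gamma_0$. No uniformity of the remainders is claimed, and the coefficient in (7) can jump at $\kappa=\kappa^*(\gamma)$.

## 6 Proofs

Put $J=(-\infty,\gamma_\mu^*)$. The function $H$ is analytic on $J$, and so is $H_\nu$ for compactly supported $\nu$. Zeros are always counted with multiplicity.

### 6.1 Preliminary results

The first lemma is a form of the Descartes–Laguerre rule of signs, see Pólya and Szegő [13, Part V].

**Lemma 1** *Let $I=[1,b]$ with $b>1$, or $I=[1,\infty)$. Let $\pi\ne\nu$ be probability measures on $I$, with $M_\nu$ finite on $J$ and $\pi$ carried by a finite set $S\subset I$. Let $N+1$ be the number of points of $S$, interior points of $I$ being counted twice. Then $H_\pi-H_\nu$ has at most $N$ zeros in $J$. If it has $N$ zeros $s_1,\dots,s_N$, the continuous extension of*
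$$\frac{H_\pi(s)-H_\nu(s)}{(s-s_1)\cdots(s-s_N)}$$
*is positive on $J$ when $I=[1,b]$ and $b\in S$, and negative on $J$ otherwise.*

**Proof –** Let $\sigma\neq0$ be a signed measure with $\int y^sd|\sigma|<\infty$ on $J$. Suppose that $I$ splits into $j+1$ consecutive intervals, possibly points, on which $\sigma$ is alternately non-negative and non-positive, with sign $\epsilon$ on the last one. We claim that $D(s)=\int y^sd\sigma$ has at most $j$ zeros in $J$, and that if it has $j$ zeros, it has sign $\epsilon$ to their right.

This is clear for $j=0$. For $j\ge1$, let $\xi$ be the common endpoint of the last two intervals. Then
$$(\xi^{-s}D(s))'=\xi^{-s}\int y^s\log(y/\xi)\,d\sigma(y).$$
If the measure $\log(y/\xi)\,d\sigma$ is zero, then $\sigma$ is a point mass and $D$ has no zero. Otherwise this measure satisfies the hypothesis with $j-1$ and the same $\epsilon$. By induction and Rolle's theorem, $D$ has at most $j$ zeros. If it has $j$, the derivative above has exactly $j-1$ zeros, none beyond the largest zero of $D$. Beyond that point the derivative has sign $\epsilon$, hence so does $D$. The claim follows.

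Now take $\sigma=\pi-\nu$, so that $D(s)=s(H_\pi-H_\nu)(s)$. The points of $S$ and the components of $I\setminus S$ split $I$ into $N+2$ intervals, and $\sigma\le0$ on each component. If $\sigma\ge0$ on $S$, apply the claim with $j=N+1$. When there are $N$ zeros, the quotient in the statement does not vanish, so it has sign $\epsilon$ throughout $J$. If $\sigma$ is negative at a point of $S$, merging intervals gives $j\le N$, and $H_\pi-H_\nu$ has fewer than $N$ zeros. ■

By *comparison with $\mu$* we mean Lemma 1 with $I=[1,\infty)$ and $\nu=\mu$. It always applies, because $\mu$ has infinite support.

The second lemma is a weak form of the Potter and Drees inequalities [8, Appendix B].

**Lemma 2** *Let $\tau>\max(\gamma,0)$. Under (H.1), $y^{-\tau}f_t(y)$ is bounded uniformly in $y\ge1$ and large $t$. If (H.2) also holds, so is $y^{-\tau}R_t(y)$.*

**Proof –** With $q_t=a(2t)/a(t)$, we have $f_t(2y)=f_t(2)+q_tf_{2t}(y)$. Taking $y=2$ shows that $q_t\to2^\gamma$, and that $q_t=2^\gamma+O(A(t))$ under (H.2). Subtracting $h_\gamma(2y)=h_\gamma(2)+2^\gamma h_\gamma(y)$ gives
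$$R_t(2y)=R_t(2)+\frac{q_t-2^\gamma}{A(t)}h_\gamma(y)+q_t\frac{A(2t)}{A(t)}R_{2t}(y).$$
Hence, for $g_t=f_t$ or $g_t=R_t$, there are $\theta\in(0,1)$, $C$ and $t_0$ such that, for $t\ge t_0$, $|g_t|\le C$ on $[1,2]$ and
$$|g_t(2y)|\le Cy^\tau+\theta2^\tau|g_{2t}(y)|\qquad(y\ge1).$$
Induction on $j$ yields $|g_t(y)|\le C(1-\theta)^{-1}y^\tau$ for all $t\ge t_0$ and $y\in[1,2^j]$. ■

### 6.2 Proofs of main results

**Proof of Proposition 1 –** An interior zero of a non-negative smooth function is at least double. So $\mathcal K_\gamma$ is the set of matching measures on $[1,L]$ with $E_\nu\ge0$ on $[0,\gamma_0]$. Let $m$ be the degree of $w$. For matching $\pi$ and $\nu$, the function $H_\pi-H_\nu=w(E_\pi-E_\nu)$ has $m$ zeros at $\gamma$, and each zero of $E_\pi-E_\nu$ adds one.

*Step 1: two-point measures, for $\gamma<\gamma_0$.* We construct $b_1>1$ and matching measures $\eta_b$, $b\ge b_1$, depending continuously on $b$. We also show that $[1,b]$ carries no matching measure if $b<b_1$.

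For $\gamma=0$, take $b_1=e^{H(0)}$ and let $\eta_b$ be the measure on $\{1,b\}$ with mass $H(0)/\log b$ at $b$.

For $0<\gamma<\gamma_0$, consider the curve $\Gamma(y)=(h_\gamma(y),\partial_\gamma h_\gamma(y))$, $y\ge1$. It is the graph of a strictly convex function on $[0,\infty)$, whose slope $\log y$ is unbounded. A measure $\nu$ is matching exactly when $\int\Gamma d\nu=P:=\int\Gamma d\mu$. By Jensen's inequality, $P$ lies strictly above the graph. The line through $\Gamma(1)$ and $P$ therefore meets the graph again at a point $\Gamma(b_1)$ to the right of $P$.

If $b<b_1$, then $P$ is strictly above the line through $\Gamma(1)$ and $\Gamma(b)$, so it is not in the convex hull of $\Gamma([1,b])$. If $b\ge b_1$, the line through $\Gamma(b)$ and $P$ meets the graph at exactly one other point $\Gamma(z_b)$, to the left of $P$. The point $z_b$ is continuous in $b$, with $z_{b_1}=1$ and $z_b>1$ for $b>b_1$. Let $\eta_b$ be the measure on $\{z_b,b\}$ with $\int\Gamma d\eta_b=P$. These are all the matching two-point measures.

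*Step 2: the threshold.* Let $\gamma<\gamma_0$. By Lemma 1 on $[1,b]$, every matching $\nu\ne\eta_b$ on $[1,b]$ satisfies $E_\nu<E_{\eta_b}$ on $J$. Thus $e(b):=E_{\eta_b}(\gamma_0)$ is continuous and strictly increasing. Comparison of $\eta_{b_1}$ with $\mu$, for which $N=m$, gives $e(b_1)<0$.

Moreover $e(b)\to\infty$ as $b\to\infty$. For $\gamma=0$, this follows from $H_{\eta_b}(\gamma_0)=H(0)h_{\gamma_0}(b)/\log b$. For $\gamma>0$, boundedness of $e$ would give $\eta_b(\{b\})=O(b^{-\gamma_0})$. Then $\eta_b(\{b\})\Gamma(b)\to0$ and $\Gamma(z_b)\to P$, which is impossible since $P$ is off the graph.

So $e$ has a unique zero, which is $\ell(\gamma)$, and $\ell(\gamma)>b_1$. The measure $\eta_{\ell(\gamma)}$ has two atoms and gives $h_{\gamma_0}$ the mean $h_{\gamma_0}(y_0)$. Hence $\ell(\gamma)>y_0$, that is, $\kappa^*(\gamma)>1$.

If $L<\ell(\gamma)$, any matching $\nu$ on $[1,L]$ has $E_\nu(\gamma_0)\le e(L)<0$, so $\mathcal K_\gamma$ is empty. If $L\ge\ell(\gamma)$, then $\nu^+=\eta_L$ has $E_{\nu^+}(\gamma_0)\ge0$. Compare $\nu^+$ with $\mu$, with $N=m+1$. Either $E_{\nu^+}$ has no zero, or it has one zero $s_0$ and the sign of $s_0-s$. In both cases $E_{\nu^+}>0$ on $(-\infty,\gamma_0)$, so $\nu^+\in\mathcal K_\gamma$.

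For $\gamma=\gamma_0$, comparison of $\nu^+=\delta_{y_0}$ with $\mu$ gives $E_{\nu^+}>0$ on $J$. So $\delta_{y_0}\in\mathcal K_{\gamma_0}$ for every $\kappa$. If moreover $\kappa=1$, then $\mathcal K=\{\delta_{y_0}\}$ and nothing remains to be proved. We exclude this case below and assume $\kappa\ge\kappa^*(\gamma)$.

*Step 3: the measures $\pi_x$.* For $\gamma\in\{0,\gamma_0\}$, it is immediate that $\pi_x$ exists, is unique and is continuous in $x$. Let $0<\gamma<\gamma_0$, so that $1<z_L<b_1<L$. The point $P$ is below the line $\Gamma(1)\Gamma(L)$. It is on or above the line $\Gamma(1)\Gamma(x)$ when $x\le b_1$, and on or above the line $\Gamma(x)\Gamma(L)$ when $x\ge z_L$. For $x\in[z_L,b_1]$, it thus lies in the triangle $\Gamma(1)\Gamma(x)\Gamma(L)$. Its barycentric coordinates are the weights of $\pi_x$, and they are continuous in $x$.

In all cases $E_{\pi_x}(0)$ and $E_{\pi_x}(\gamma_0)$ are continuous in $x$ and non-negative at $x_0$. So $x^*$ exists.

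Suppose that $E_{\nu^-}(s)<0$ for some $s\in(0,\gamma_0)$. Then $E_{\nu^-}$ has zeros $s_1<s<s_2$, and $H_{\nu^-}-H$ has at least $m+2$ zeros. Compare $\nu^-$ with $\mu$. If $\gamma=\gamma_0$, then $N=m+1$, a contradiction. If $\gamma<\gamma_0$, then $N\le m+2$, so equality holds and $E_{\nu^-}(s)/((s-s_1)(s-s_2))<0$. This gives $E_{\nu^-}(s)>0$, again a contradiction. Hence $\nu^-\in\mathcal K_\gamma$.

*Step 4: extremality.* Let $\nu\in\mathcal K_\gamma$, and apply Lemma 1 on $[1,L]$. The supports of $\pi_{x_0}$ and $\pi_{x_1}$ have $N=m$, and $S_x$ has $N=m+1$ for $x_0<x<x_1$. If $\gamma<\gamma_0$, then $w(s)=(s-\gamma)^m$, and $L$ belongs to $S_x$ and to the support of $\pi_{x_0}$, but not to that of $\pi_{x_1}$. If $\gamma=\gamma_0$, the sign of $w$ and these three memberships are all reversed. In every case we obtain:

(a) $E_{\pi_{x_1}}\le E_\nu\le E_{\pi_{x_0}}$ on $J$, and each inequality is strict everywhere unless the two measures coincide.

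(b) If $\nu\ne\pi_x$ and $E_{\pi_x}-E_\nu$ vanishes at $s_0$, then it has the sign of $s-s_0$. For $x\in\{x_0,x_1\}$ this is vacuous by (a).

Statement (a) gives the first part of (5), and also the second if $x^*=x_1$. If $x^*<x_1$, continuity gives $E_{\nu^-}(s^*)=0\le E_\nu(s^*)$ for some $s^*\in\{0,\gamma_0\}$. Suppose that $E_{\nu^-}(s)>E_\nu(s)$ for some $s<0$. Then $E_{\nu^-}-E_\nu$ vanishes at some $s_0\in(s,s^*]$, and (b) makes it negative at $s$. This contradiction proves (5). ■

**Proof of Proposition 2 –** We first show that $\Lambda(\gamma)=\min_{\nu\in\mathcal P}H_\nu(\gamma)$ and find the set $\mathcal A_\gamma$ of minimizers. For $s<s'$, the function $h_{s'}\circ h_s^{-1}$ vanishes at $0$ and has derivative $y^{s'-s}$ at $h_s(y)$. It is therefore increasing and strictly convex.

If $0\le\gamma\le\gamma_0$, the minimum is $H(\gamma)$ by definition of $\mathcal K$, and $\mathcal A_\gamma=\{\mu\}\cup\mathcal K_\gamma$.

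If $\gamma>\gamma_0$, Jensen's inequality and $H_\nu(\gamma_0)\ge h_{\gamma_0}(y_0)$ give $H_\nu(\gamma)\ge h_\gamma(y_0)$ on $\mathcal P$. Equality holds only for $\delta_{y_0}$, which belongs to $\mathcal K$. So $\mathcal A_\gamma=\mathcal E_\gamma$. These two cases follow the argument of [6, Proposition 1].

If $\gamma<0$ and $s\in\{0,\gamma_0\}$, convexity gives
$$\frac{h_\gamma(y)}{h_\gamma(L)}\ge\frac{h_s(y)}{h_s(L)}\quad\text{on }[1,L],$$
strictly on $(1,L)$. Hence $H_\nu(\gamma)\ge p\,h_\gamma(L)$ on $\mathcal K$, and equality forces $\nu=\nu^\circ$. We have $p\le1$, because $\delta_{y_0}\in\mathcal K$ and $L\ge y_0$. The function $H_{\nu^\circ}-H$ is non-negative at $0$ and $\gamma_0$. A negative value in between would be enclosed by two zeros, whereas comparison with $\mu$, with $N=2$, makes the function positive between two zeros. So $\nu^\circ\in\mathcal K$, the minimum is $\Lambda(\gamma)$, and $\mathcal A_\gamma=\mathcal E_\gamma$.

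By (4),
$$\frac{\overline\varrho_\beta(Q)-Q(\beta)}{a(t)}=\inf_{\nu\in\mathcal P}\int f_t\,d\nu. \tag{11}$$
The functions $f_t$ are monotone and their limit is continuous, so $f_t\to h_\gamma$ uniformly on $[1,L]$. Thus $\int f_td\nu\to H_\nu(\gamma)$ uniformly on $\mathcal K$.

If $\gamma\le\gamma_0$, Lemma 2 with $\tau\in(\gamma_0,\gamma_\mu^*)$ and dominated convergence give $\int f_td\mu\to H(\gamma)$. If $\gamma>\gamma_0$, Fatou's lemma gives $\liminf\int f_td\mu\ge H(\gamma)>\Lambda(\gamma)$, where $H(\gamma)$ may be infinite. In that case the infimum in (11) can be restricted to $\mathcal K$ for large $t$. Both cases give (6). ■

**Proof of Proposition 3 –** Let $\mathcal P'=\mathcal P$ if $\gamma\le\gamma_0$ and $\mathcal P'=\mathcal K$ otherwise, and put $T(\nu)=c\int\psi\,d\nu$. Uniformly on $\mathcal P'$,
$$\int f_t\,d\nu=H_\nu(\gamma)+A(t)T(\nu)+o(A(t)).$$
On $\mathcal K$ this follows from (H.2). For $\mu$ it follows from Lemma 2 and dominated convergence. So (11) equals $V(A(t))+o(A(t))$, where
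$$V(\varepsilon)=\min_{\nu\in\mathcal P'}\{H_\nu(\gamma)+\varepsilon T(\nu)\}.$$

Let $T^*=\min_{\mathcal A_\gamma}T$. Clearly $V(\varepsilon)\le\Lambda(\gamma)+\varepsilon T^*$. Conversely, take $\varepsilon_j\downarrow0$ and minimizers $\nu_j$ for $V(\varepsilon_j)$. Since $T$ is bounded on $\mathcal P'$, we have $H_{\nu_j}(\gamma)\to\Lambda(\gamma)$. Along a subsequence, either $\nu_j=\mu$ for all $j$, or $\nu_j$ converges weakly in $\mathcal K$. In both cases the limit $\nu$ belongs to $\mathcal A_\gamma$, and
$$\frac{V(\varepsilon_j)-\Lambda(\gamma)}{\varepsilon_j}\ge T(\nu_j)\to T(\nu)\ge T^*.$$
Hence $V(\varepsilon)=\Lambda(\gamma)+\varepsilon T^*+o(\varepsilon)$.

It remains to replace $\mathcal A_\gamma$ by $\mathcal E_\gamma$. By Proposition 1 and the previous proof, the two sets coincide unless $\gamma\in[0,\gamma_0]$ and $\kappa\ge\kappa^*(\gamma)$. In that case, (8) shows that $T(\nu)$ is an affine function of $E_\nu(r)$ on $\mathcal A_\gamma$, where $r=\gamma+\rho\le\gamma$ and $E_\mu=0$. By Proposition 1, $E_\nu(r)$ is largest at $\nu^+$. If $r\ge0$, it is smallest at $\mu$ by definition of $\mathcal K$. If $r<0$, it is smallest at $\mu$ or $\nu^-$ by (5). So $T^*$ is attained in $\mathcal E_\gamma$. ■

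**Proof of Proposition 4 –** Let $\chi$ be the sign of $\Delta$ and $r=\gamma+\rho$. Since $y^\gamma h_\rho=h_\gamma+r\psi$, (H.3) gives, locally uniformly,
$$U(ty)/U(t)-1=(\gamma+\Delta(t))h_\gamma(y)+r\Delta(t)\psi(y)+o(\Delta(t)).$$
Thus (H.1) and (H.2) hold with $a=(\gamma+\Delta)U$, $A=|\Delta|$ and $c=\chi r/\gamma$. We have $1+\gamma\Lambda(\gamma)=\Psi(\gamma)$, and $H_\nu(\gamma)=\Lambda(\gamma)$ on $\mathcal E_\gamma$. So (7) becomes
$$\frac{\overline\varrho_\beta(Q)}{Q(\beta)}=\Psi(\gamma)+|\Delta(t)|\min_{\nu\in\mathcal E_\gamma}\Big(\chi\int(h_\gamma+r\psi)\,d\nu\Big)+o(\Delta(t)),$$
which is (9).

If $\gamma>\gamma_0$, then $B=y_0^\gamma h_\rho(y_0)$. Let $\gamma\le\gamma_0$ and $\nu\in\mathcal E_\gamma$. Then $M_\nu\ge M$ on $(0,\gamma]$ with equality at $\gamma$, so $M_\nu'(\gamma)\le M'(\gamma)$. Fix $z>1$ with $z^\gamma<M(\gamma)$. Integrating
$$h_\rho(z)(y^\gamma-z^\gamma)\le y^\gamma h_\rho(y)\le y^\gamma\log y$$
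gives $0<h_\rho(z)(M(\gamma)-z^\gamma)\le B\le M'(\gamma)$. ■

**Proof of Proposition 5 –** i) The set $\mathcal K_\gamma$ is empty, so $\min_{\mathcal K}H_\nu(\gamma)>H(\gamma)$ by compactness. By the convergences established after (11), the infimum is attained at $\mu$ for all large $t$.

ii) Fix $r\in(0,\gamma)$. Proposition 1 gives $M_{\nu^+}(r)>M(r)$. Let $\mathbb P(Y>y)=1/y$ for $y\ge1$, and put $X_1=Y^\gamma-Y^r$ and $X_2=Y^\gamma+Y^r$. Both are increasing functions of $Y$. Using $\nu^+$ and $\mu$ in (4),
$$\overline\varrho_\beta(Q_{X_1})\le t^\gamma M(\gamma)-t^rM_{\nu^+}(r)<t^\gamma M(\gamma)-t^rM(r)=\varrho_\beta(Q_{X_1}),$$
$$\overline\varrho_\beta(Q_{X_2})\le t^\gamma M(\gamma)+t^rM(r).$$
The sum is strictly smaller than $2t^\gamma M(\gamma)=\overline\varrho_\beta(Q_{X_1+X_2})$.

iii) Here $\varrho_\beta$ is a mixture of Tail-Values-at-Risk, hence sub-additive (Acerbi [1]). Therefore
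$$\overline\varrho_\beta(Q_{X_1+X_2})\le\varrho_\beta(Q_{X_1+X_2})\le\varrho_\beta(Q_{X_1})+\varrho_\beta(Q_{X_2}).$$
The proof of Proposition 2 shows that $\varrho_\beta(Q_{X_i})\sim\overline\varrho_\beta(Q_{X_i})$. By i), this is eventually an equality when $\kappa<\kappa^*(\gamma_i)$. ■

**Proof of Proposition 6 –** Under the stated assumptions, it is known that
$$\sqrt k\left(\widehat\gamma_n-\gamma,\ \frac{X_{n-k:n}}{U(n/k)}-1\right)\xrightarrow{d}(W,\gamma Z),$$
see [8, Theorem 2.4.8 and the proof of Theorem 3.2.5]. By (9),
$$\log\frac{\widehat\varrho_n}{\overline\varrho_{\alpha_n}(Q)}=\log\frac{X_{n-k:n}}{U(n/k)}+\log\frac{\Psi(\widehat\gamma_n)}{\Psi(\gamma)}-\frac{B\,\Delta(n/k)}{\Psi(\gamma)}+o(k^{-1/2}).$$

The function $\log M$ is strictly convex and vanishes at $0$, so $d_->d_+>0$ at $\gamma=\gamma_0$. For every $\gamma>0$, it follows that
$$\log\Psi(\gamma+\varepsilon)-\log\Psi(\gamma)=\min(d_-\varepsilon,d_+\varepsilon)+o(\varepsilon).$$
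The continuous mapping theorem now gives (10). This is the directional delta method, see Shapiro [14].

For $\gamma\neq\gamma_0$ the limit is Gaussian. For $\gamma=\gamma_0$, the density of $\min(d_-W,d_+W)$ jumps at $0$, so this variable is not Gaussian. By Cramér's decomposition theorem, neither is its sum with the independent variable $\gamma Z$. ■

**Proof of Proposition 7 –** By (H.3), $\log\{U(ty)/(y^\gamma U(t))\}=O(\Delta(t))$ uniformly in $y\in[1,2]$. Since $\Delta(2t)/\Delta(t)\to2^\rho<1$, summing over dyadic scales makes this bound uniform in $y\ge1$. Regular variation with $\rho<0$ also gives $\sup_{y\ge1}|\Delta(ty)|=O(\Delta(t))$. Together with (9), these bounds yield
$$\log\frac{D_n^\gamma\,\overline\varrho_{\alpha_n}(Q)}{\overline\varrho_{\beta_n}(Q)}=O(\Delta(n/k))=O(k^{-1/2}).$$
By Proposition 6,
$$\log\frac{\widehat\varrho_n^{\,(\mathrm W)}}{\overline\varrho_{\beta_n}(Q)}=(\widehat\gamma_n-\gamma)\log D_n+O_{\mathbb P}(k^{-1/2}).$$
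The right-hand side tends to $0$ in probability. After multiplication by $\sqrt k/\log D_n$, it converges in distribution to $W$, and the result follows. ■
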